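# On ε-subdifferentials of sums with many terms

Claude

*Autonomous unpublished manuscript*

**Abstract** The inclusions behind the Hiriart-Urruty–Phelps formula for a sum of $k$ convex functions use the total tolerance $k\varepsilon$. We ask how well the ε-subdifferential of the sum can be covered by a single sum of approximate subdifferentials of total tolerance $m\varepsilon$, with $m$ independent of $k$. For convex Lipschitz functions on a Banach space $X$ we find the exact order of the worst-case error. If the tolerance is divided in the same proportions for all points and all $\varepsilon$, this order is $\pi(m)/m$, where $\pi(m)$ is the 1-summing norm of the identity of $X^*$ computed with $m$ vectors. Letting the proportions depend on the point and on $\varepsilon$ gains at most an absolute constant if $\dim X=\infty$. In a fixed dimension $n\ge2$ it changes the order from $m^{-1}$ to $m^{-n/(n-1)}$. The estimate $\pi(m)/m$ extends to sums of Lipschitz pointwise suprema, with only the nearly active functions taken into account.

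**Keywords** Convex function · ε-subdifferential · Sum rule · Pointwise supremum · Cotype

**Mathematics Subject Classification** 49J52 · 52A41 · 46B07 · 90C25

## 1 Introduction

Let $X$ be a Banach space, let $f_1,\dots,f_k$ be proper convex lower semicontinuous functions on $X$, and let $f=f_1+\dots+f_k$ be finite at $x$. Then for every $\varepsilon>0$

$$\partial_\varepsilon f(x)\subset \mathrm{cl}^*\big(\partial_\varepsilon f_1(x)+\dots+\partial_\varepsilon f_k(x)\big)\subset\partial_{k\varepsilon}f(x). \tag{1}$$

Intersection over $\varepsilon$ gives the formula of Hiriart-Urruty and Phelps (1993). With $\varepsilon$ fixed, (1) is the basis of ε-descent arguments for separable problems (Bertsekas 2008; see also Boţ and Csetnek 2010).

Ioffe (2012) derived from the Hiriart-Urruty–Phelps formula the rules of Hantoute et al. (2008) and López and Volle (2010) for a supremum $\varphi=\sup_t\varphi_t$. His proofs put side by side two estimates of quite different strength. For a sum it is the second inclusion in (1), which deteriorates as $k$ grows. For a supremum it is the inclusion $\partial_\varepsilon\varphi_t(x)\subset\partial_{2\varepsilon}\varphi(x)$ for ε-active indices, in which the size of the family plays no role. It is natural to ask whether the sum rule also has a form independent of the number of functions.

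The exact formula for $\partial_\varepsilon f(x)$ (Hiriart-Urruty 1982) is independent of $k$, but it is a union over all ways of dividing $\varepsilon$ among the terms. The later formulas for suprema, such as those of Pérez-Aros (2019) and Caro and Hantoute (2026), likewise involve unions over multipliers or a passage to the limit. We want to retain a single sum of sets, as in (1). So we look for weights $w_i\ge0$ with $\sum w_i\le m$ such that

$$\partial_\varepsilon f(x)\subset\sum_{i=1}^k\partial_{w_i\varepsilon}f_i(x)+\delta L B^*. \tag{2}$$

Here the functions are assumed to be Lipschitz, $L$ is a Lipschitz constant of the sum $f$, and $B^*$ is the dual unit ball. The sum of subdifferentials in (2) automatically lies in $\partial_{m\varepsilon}f(x)$.

Two comments on (2) are in order. First, the error term is unavoidable: already in the plane, $\delta=0$ may force $w_i\ge1$ for all $i$ (Remark 5.2). Second, in infinite dimensions $L$ can be arbitrarily small compared with the sum of the Lipschitz constants of the $f_i$, so estimating the terms one by one gives nothing uniform in $k$.

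Let $\Delta_X(m)$ be the infimum of those $\delta\ge0$ for which every such sum, of any length, has weights of total at most $m$ satisfying (2) for all $x$ and all $\varepsilon>0$ simultaneously. Let $\delta_X(m)\le\Delta_X(m)$ be the same infimum when the weights may depend on $x$ and $\varepsilon$. Our purpose is to find the order of both quantities. For a positive integer $m$ set

$$\pi(m)=\sup\Big\{\sum_{j=1}^m\|y_j\|:\ y_j\in X^*,\ \sum_{j=1}^m|\langle y_j,h\rangle|\le\|h\|\ \ \forall h\in X\Big\}.$$

We prove that

$$\begin{aligned}
&\frac{\pi(m)}{3m}\le\Delta_X(m)\le\frac{2\pi(m)}{m}&&\text{for every }X,\\
&\frac{\pi(m)}{1280\,m}\le\delta_X(m)\le\frac{2\pi(m)}{m}&&\text{if }\dim X=\infty,\\
&\tfrac1{144}\,m^{-n/(n-1)}\le\delta_X(m)\le256\,n\,m^{-n/(n-1)}&&\text{if }2\le\dim X=n<\infty.
\end{aligned}$$

In a Hilbert space, for instance, one choice of weights gives the error $2L/\sqrt m$ at all points and for all $\varepsilon$, whatever the dimension and the number of terms. In general the error tends to zero as $m\to\infty$ if and only if $X^*$ has finite cotype. We are not aware of earlier results on this question.

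Section 3 deals with $\Delta_X$, and Sects. 4 and 5 with $\delta_X$. In Sect. 6 we return to suprema and prove an estimate that covers both operations.

Besides standard convex analysis (Zălinescu 2002), the proofs of the three displayed estimates use the minimax theorem, the lemmas of Auerbach and Helly, and Dvoretzky's theorem (see Diestel et al. 1995 for the Banach space background). Obtaining weights from summing inequalities by duality is the idea of Pietsch's domination theorem and of its extension by Pisier (1986). The device of leaving out one element of a random sample, used in Lemma 3.1, is also well known (see e.g. Gärtner and Welzl 2001).

## 2 Preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space with closed unit ball $B$, and $m$ is a positive integer unless stated otherwise. We set

$$W_m=\Big\{w\in\mathbb R^k_+:\ \sum_i w_i\le m\Big\}.$$

A *Lipschitz sum* is a function $f=f_1+\dots+f_k$ given together with its terms, which are convex and Lipschitz on $X$. By $L>0$ we denote a Lipschitz constant of $f$.

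Let $g$ be a convex function, finite and continuous at $x$, and let $t\ge0$. The set

$$\partial_tg(x)=\{x^*:\ g(x+h)-g(x)\ge\langle x^*,h\rangle-t\ \ \forall h\}$$

is a nonempty convex weak\*-compact subset of the domain of the conjugate function $g^*$. Its support function is

$$g'_t(x;h)=\inf_{\lambda>0}\frac{g(x+\lambda h)-g(x)+t}{\lambda}.$$

As a function of $t\in[0,\infty)$ this is concave, non-decreasing and upper semicontinuous, hence continuous.

When a Lipschitz sum, a point $x$ and an $\varepsilon>0$ are given, we write $s_i(t,h)=(f_i)'_{t\varepsilon}(x;h)$. The exact sum rule for continuous convex functions (Hiriart-Urruty 1982) says that $\partial_\varepsilon f(x)$ is the union of the sets $\sum_i\partial_{e_i\varepsilon}f_i(x)$ over $e\in W_1$. Thus

$$f'_\varepsilon(x;h)=\max_{e\in W_1}\sum_i s_i(e_i,h). \tag{3}$$

All sets in (2) are convex and weak\*-compact, so (2) is equivalent to

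$$f'_\varepsilon(x;h)-\sum_is_i(w_i,h)\le\delta L\|h\|\qquad\forall h\in X. \tag{4}$$

Consider the seminorms $d_i(h)=\sup\{\langle u-v,h\rangle:\ u,v\in\operatorname{dom}f_i^*\}$. As $\sum_i\operatorname{dom}f_i^*\subset\operatorname{dom}f^*\subset LB^*$, we have

$$\sum_id_i(h)\le2L\|h\|. \tag{5}$$

If $e_i>w_i$, concavity gives

$$s_i(e_i,h)-s_i(w_i,h)\le\Big(1-\frac{w_i}{e_i}\Big)\big(s_i(e_i,h)-s_i(0,h)\big)\le\Big(1-\frac{w_i}{e_i}\Big)d_i(h).$$

Together with (3) this yields

$$f'_\varepsilon(x;h)-\sum_is_i(w_i,h)\le\sup_{e\in W_1}\ \sum_{i:\,e_i>w_i}\Big(1-\frac{w_i}{e_i}\Big)d_i(h). \tag{6}$$

The right-hand side depends neither on $x$ nor on $\varepsilon$.

Call a finite system $(y_j)$ in $X^*$ *admissible* if $\sum_j|\langle y_j,h\rangle|\le\|h\|$ for all $h$, or equivalently, if $\|\sum_j\pm y_j\|\le1$ for all choices of signs. Clearly $1\le\pi(m)\le m$. Discarding the shortest vector of a system shows that $\pi(m)/m$ does not increase.

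Set $\pi(\infty)=\sup_m\pi(m)$. If $\dim X=n$, then $\pi(\infty)\le n$, since $\|y\|\le\sum_i|\langle y,h_i\rangle|$ for an Auerbach basis $h_1,\dots,h_n$ of $X$.

**Lemma 2.1** (a) *Let $p_1,\dots,p_m$ be seminorms with $\sum p_j\le\|\cdot\|$, and let $h_1,\dots,h_m\in B$. Then there is an admissible system with $\|y_j\|\ge p_j(h_j)$. In particular $\sum p_j(h_j)\le\pi(m)$.*

(b) *If $k,s$ are positive integers and $0<r<\pi(s)/(k+s)$, then there is an admissible system of $k$ vectors of norm $r$.*

*Proof* (a) By the Hahn–Banach theorem there are $y_j$ with $|\langle y_j,\cdot\rangle|\le p_j$ and $\langle y_j,h_j\rangle=p_j(h_j)$.

(b) Take an admissible system $y_1,\dots,y_s$ with $\sum\|y_j\|>r(k+s)$. Replace each nonzero $y_j$ by $\lfloor\|y_j\|/r\rfloor$ copies of $ry_j/\|y_j\|$. The new system is admissible and has more than $k$ elements. Keep $k$ of them. □

Set $D_i=\sup_{h\in B}d_i(h)$ and $S=\sum_i D_i$. By (5) and part (a) of the lemma,

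$$S\le2L\pi(\infty). \tag{7}$$

Recall finally that $X^*$ has *cotype* $q\in[2,\infty)$ if for some $C$ all finite systems satisfy $(\sum\|y_j\|^q)^{1/q}\le C\,\mathbb E\|\sum\pm y_j\|$, the signs being independent and symmetric. In this case $\pi(m)\le Cm^{1-1/q}$ by Hölder's inequality. In a Hilbert space the parallelogram law gives $\pi(m)\le\sqrt m$.

## 3 Weights independent of the point

The weights are supplied by the following lemma, in which $0/0=0$.

**Lemma 3.1** *Let $d_1,\dots,d_k$ be seminorms on $X$ with $\sum d_i\le\|\cdot\|$. Then there is a $w\in W_m$ such that*

$$\sum_{i=1}^k\frac{e_i}{e_i+w_i}\,d_i(h)\le\frac{\pi(m+1)}{m+1}\qquad\forall e\in W_1,\ h\in B.$$

*Proof* Denote the left-hand side by $\Psi_{e,h}(w)$ and the right-hand side by $c$. Each $\Psi_{e,h}$ is convex and continuous on $W_m$.

Suppose that the lemma is false. By compactness, the maximum of finitely many of these functions exceeds $c$ everywhere on $W_m$. By the minimax theorem the same is true of one of their convex combinations. In other words, there is a random pair $(e,h)\in W_1\times B$, taking finitely many values, such that

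$$\mathbb E\,\Psi_{e,h}(w)>c\qquad\forall w\in W_m.$$

Let $(e^j,h_j)$, $j=0,\dots,m$, be independent copies of this pair. Set $\bar e=\sum_je^j$ and $w^j=\bar e-e^j$. The vector $w^j$ belongs to $W_m$ and is independent of $(e^j,h_j)$. Therefore

$$\mathbb E\sum_{j=0}^m\Psi_{e^j,h_j}(w^j)>(m+1)c=\pi(m+1).$$

On the other hand, $\Psi_{e^j,h_j}(w^j)=p_j(h_j)$, where $p_j=\sum_i(e_i^j/\bar e_i)\,d_i$. For every outcome $\sum_jp_j\le\sum_id_i\le\|\cdot\|$, so $\sum_jp_j(h_j)\le\pi(m+1)$ by Lemma 2.1(a). This is a contradiction. □

Lower estimates come from sums of absolute values.

**Lemma 3.2** *Let $y_1,\dots,y_k$ be an admissible system of nonzero vectors. There is a Lipschitz sum of $k$ terms with $L=1$ such that, if* (2) *holds for all $x$ and all $\varepsilon>0$, then*

$$\delta\ge2(1-w_l)\|y_l\|,\qquad l=1,\dots,k.$$

*Proof* Set $u_i(x)=\langle y_i,x\rangle-i\|y_i\|$ and $f_i=|u_i|$. The sum is 1-Lipschitz, and

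$$\partial_tf_i(x)=\{\theta y_i:\ |\theta|\le1,\ |u_i(x)|-\theta u_i(x)\le t\}.$$

Fix $l$ with $w_l<1$. The hyperplanes $\{u_i=0\}$ are distinct, as their distances from the origin differ. So there is an $x_0$ with $u_l(x_0)=0$ and $u_i(x_0)\ne0$ for $i\ne l$. Choose $v$ with $\langle y_l,v\rangle=1$ and set $x=x_0-\varepsilon v/2$. Then

$$\partial_\varepsilon f_l(x)=[-1,1]\,y_l,\qquad\partial_{w_l\varepsilon}f_l(x)=[-1,2w_l-1]\,y_l.$$

For $i\ne l$ let $\theta_i$ be the sign of $u_i(x_0)$. If $\varepsilon$ is small, then $\theta_iy_i\in\partial_0f_i(x)$, and the diameter of $\partial_{w_i\varepsilon}f_i(x)$ tends to zero with $\varepsilon$. Thus $y_l+\sum_{i\ne l}\theta_iy_i$ belongs to $\partial_\varepsilon f(x)$, and its distance from $\sum_i\partial_{w_i\varepsilon}f_i(x)$ tends to $2(1-w_l)\|y_l\|$. □

**Theorem 3.3** *For every Lipschitz sum there is a $w\in W_m$ such that*

$$\partial_\varepsilon f(x)\subset\sum_{i=1}^k\partial_{w_i\varepsilon}f_i(x)+\frac{2\pi(m)}mLB^*\qquad\forall x\in X,\ \varepsilon>0.$$

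*The estimate is sharp up to an absolute constant:*

$$\frac{\pi(m)}{3m}\le\Delta_X(m)\le\frac{2\pi(m)}m.$$

*If $\dim X<\infty$, then $m\Delta_X(m)\to\pi(\infty)/2$ as $m\to\infty$.*

*Proof* Apply Lemma 3.1 to the seminorms $d_i/(2L)$. Since $1-w_i/e_i\le e_i/(e_i+w_i)$, inequality (6) gives (4) with $\delta=2\pi(m+1)/(m+1)\le2\pi(m)/m$.

For the lower estimate let $0<r<\pi(s)/(2m+s)$, and apply Lemma 3.2 to $2m$ vectors of norm $r$ given by Lemma 2.1(b). Every $w\in W_m$ has a component $w_l\le1/2$, so $\delta\ge r$. Hence

$$\Delta_X(m)\ge\frac{\pi(s)}{2m+s},\qquad s=1,2,\dots \tag{8}$$

Taking $s=m$ we get the lower estimate.

Now let $\dim X<\infty$. By (8), $\liminf m\Delta_X(m)\ge\pi(\infty)/2$. For the opposite inequality we may assume $S>0$, since otherwise (6) gives (4) with $\delta=0$. Take $w_i=mD_i/S$. Indices with $D_i=0$ contribute nothing to (6), and for the others $1-w_i/e_i\le e_i/(4w_i)$. So the right-hand side of (6) is at most $S\|h\|/(4m)$. By (7), $m\Delta_X(m)\le\pi(\infty)/2$. □

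**Remark 3.4** For one fixed pair $(x,\varepsilon)$ it is enough that the $f_i$ be convex, and finite and continuous at $x$. The inclusion of the theorem then holds with $2L$ replaced by $D=\operatorname{diam}\partial_{(m+1)\varepsilon}f(x)$.

To see this, repeat the proof of Lemma 3.1 with the convex continuous functions $\Phi_h(w)=f'_\varepsilon(x;h)-\sum_is_i(w_i,h)$, $h\in B$, and with $c=D\pi(m+1)/(m+1)$. Take for $e^j$ a maximizer in (3) for $h=h_j$. For each outcome let $d_i$ be the support function of $\partial_{\bar e_i\varepsilon}f_i(x)-\partial_{\bar e_i\varepsilon}f_i(x)$. Then $\sum_id_i\le D\|\cdot\|$, and concavity gives $\Phi_{h_j}(w^j)\le\sum_i(e^j_i/\bar e_i)d_i(h_j)$. Lemma 2.1(a) leads to the same contradiction.

The weights in Theorem 3.3 depend on $m$. The next theorem tells when a power rate is achieved by multiples of a single vector.

**Theorem 3.5** *For $2\le q<\infty$ the following statements are equivalent.*

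(a) *There is a $C$ with the following property: for every Lipschitz sum there is a $\mu\in W_1$ such that* (2) *holds with $w=m\mu$ and $\delta=Cm^{-1/q}$ for all real $m>0$, all $x$ and all $\varepsilon>0$.*

(b) *There is a $K$ such that $\sum\|y_j\|^q\le K$ for every admissible system.*

*If $q>2$, they hold if and only if $X^*$ has cotype $q$.*

*Proof* (a)⇒(b). We may assume that all $y_j\neq0$. For the sum of Lemma 3.2 we get $Cm^{-1/q}\ge2(1-m\mu_l)\|y_l\|$ for all $m>0$. Letting $m\to\infty$ shows that $\mu_l>0$. Taking $m=1/(2\mu_l)$ gives $\|y_l\|^q\le2C^q\mu_l$, and we sum over $l$.

(b)⇒(a). This is a domination argument of the kind used by Pisier (1986) and Kalton and Montgomery-Smith (1993). For $I\subset\{1,\dots,k\}$ set

$$\nu(I)=\frac1{2L}\sup_{h\in B}\sum_{i\in I}d_i(h).$$

By (5) and Lemma 2.1(a), $\sum_j\nu(I_j)^q\le K$ whenever the $I_j$ are disjoint.

Let numbers $c_I\ge0$, $I\ne\emptyset$, satisfy $\sum_{I\ni i}c_I\le1$ for all $i$. Select the sets $I$ independently with probabilities $c_I/2$. For a selected $I$, let $I'$ consist of its elements that lie in no other selected set. Given that $I$ is selected, each $i\in I$ lies in $I'$ with probability at least $1/2$, so the conditional expectation of $\nu(I')$ is at least $\nu(I)/2$. The sets $I'$ are disjoint, and Jensen's inequality gives

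$$K\ge\mathbb E\sum_{I\text{ selected}}\nu(I')^q\ge2^{-q-1}\sum_Ic_I\,\nu(I)^q.$$

By linear programming duality there is a $\mu\in W_1$ with $\nu(I)^q\le2^{q+1}K\sum_{i\in I}\mu_i$ for all $I$. If $e\in W_1$ and $I=\{i:e_i>m\mu_i\}$, then $\sum_{i\in I}\mu_i\le1/m$. So (6) gives (a) with $C=8K^{1/q}$.

Statement (b) means that the identity of $X^*$ is $(q,1)$-summing. For $q>2$ this is equivalent to cotype $q$ by the theorem of Talagrand (1992). □

## 4 The case of infinite dimensional spaces

In Lemma 3.2 different terms need large weights at different points. This says nothing about $\delta_X$, for which all terms must compete at one point. The following lemma describes how to arrange that.

**Lemma 4.1** *Let $J$ be a finite set, and let $p_j\le P_j$, $j\in J$, be seminorms with $\sum P_j\le\Lambda\|\cdot\|$. Suppose that $\gamma>0$ and that vectors $g_l$, $l\in J$, of norm at most $R$ satisfy*

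$$P_l(g_l)-p_l(g_l)\ge\gamma,\qquad P_j(g_l)=p_j(g_l)\quad(j\ne l).$$

*Then the functions $f_j=\max\{p_j,P_j-1\}$ form a Lipschitz sum with $L=\Lambda$. If* (2) *holds for this sum at $x=0$, $\varepsilon=1$, then $\delta\Lambda R\ge(1-w_l)\gamma$ for all $l$. In particular, if $J$ has $2m$ elements, then*

$$\delta_X(m)\ge\frac\gamma{2\Lambda R}.$$

*Proof* The first claim follows from $|f_j(x)-f_j(x')|\le P_j(x-x')$. Next, putting $\tau=1/\lambda$, we find

$$\begin{aligned}s_j(t,h)&=\inf_{\tau>0}\max\{p_j(h)+t\tau,\ P_j(h)+(t-1)\tau\}\\&=p_j(h)+\min\{t,1\}\big(P_j(h)-p_j(h)\big).\end{aligned}$$

Giving the whole tolerance in (3) to the $l$th term, we get $f'_1(0;g_l)\ge\sum_jP_j(g_l)$. If $w_l<1$, then $\sum_js_j(w_j,g_l)\le\sum_jP_j(g_l)-(1-w_l)\gamma$. Now apply (4) with $h=g_l$. For the last statement choose $l$ with $w_l\le1/2$. □

An admissible system that nearly attains $\pi(m)$ need not have well bounded biorthogonal vectors, so the lemma cannot be applied to it directly. We shall join its elements in random pairs. This makes the interaction between different pairs so small in the Euclidean norm that it can be cancelled, at a bounded cost, in an almost Euclidean subspace.

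**Theorem 4.2** *If $\dim X=\infty$, then*

$$\frac{\pi(m)}{1280\,m}\le\delta_X(m)\le\Delta_X(m)\le\frac{2\pi(m)}m.$$

*Proof* Only the first inequality needs proof. Let $N=4m$ and $0<r<\pi(m)/(5m)$. By Lemma 2.1(b) there is an admissible system $y_1,\dots,y_N$ of vectors of norm $r$. Write $a_i(h)=|\langle y_i,h\rangle|$.

*Step 1: pairing.* For any indices $u,v$ there is an $h(u,v)\in B$ at which both $a_u$ and $a_v$ are at least $r/4$. Indeed, choose $x_i\in B$ with $\langle y_i,x_i\rangle\ge3r/4$. If neither $x_u$ nor $x_v$ is suitable, then $a_v(x_u)<r/4$ and $a_u(x_v)<r/4$, and $(x_u+x_v)/2$ is suitable.

Let $\sigma$ be a uniformly distributed random permutation of $\{1,\dots,N\}$. Set $h_l=h(l,\sigma(l))$ and

$$b_{jl}=\min\{a_j(h_l),\,a_{\sigma(j)}(h_l)\},\qquad j\ne l.$$

Given $\sigma(l)$, the vector $h_l$ is fixed and $\sigma(j)$ is uniformly distributed over $N-1$ indices. We have $b_{jl}^2\le a_j(h_l)\,a_{\sigma(j)}(h_l)$ and $\sum_ia_i(h_l)\le1$. It follows that

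$$\mathbb E\sum_{j\ne l}b_{jl}^2\le\frac1{N-1}\qquad\text{for every }l.$$

So we can fix $\sigma$ with $\sum_l\sum_{j\ne l}b_{jl}^2<2$. Fewer than $2m$ of the inner sums then exceed $1/m$. Hence there is a set $J$ of $2m$ indices such that

$$\sum_{j\ne l}b_{jl}^2\le\frac1m\qquad\forall l\in J. \tag{9}$$

*Step 2: Euclidean coordinates.* Let $F$ be the span of the $y_i$. Choose a finite set $G\subset B$ containing all $h_l$ and such that $\max_{g\in G}|\langle y,g\rangle|\ge\|y\|/2$ for all $y\in F$. The annihilator $G^\perp\subset X^*$ is infinite dimensional. By Dvoretzky's theorem it contains vectors $z_l$, $l\in J$, such that for all scalars $\alpha_l$

$$\frac12\Big(\sum\alpha_l^2\Big)^{1/2}\le\Big\|\sum\alpha_lz_l\Big\|\le\Big(\sum\alpha_l^2\Big)^{1/2}.$$

The second inequality implies

$$\sum_{l\in J}\langle z_l,h\rangle^2\le\|h\|^2\qquad\forall h\in X. \tag{10}$$

Let $E$ be the span of the $z_l$. For $y\in F$ and $z\in E$ we have $\|y\|\le2\|y+z\|$, and therefore $\|z\|\le3\|y+z\|$. Thus $y+\sum_j\alpha_jz_j\mapsto\alpha_l$ is a well defined functional on $F+E$ of norm at most 6. As $F+E$ is a finite dimensional subspace of $X^*$, Helly's lemma shows that this functional is represented by some $\xi_l\in X$ with $\|\xi_l\|\le7$.

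Set $g_l=h_l+\xi_l$ for $l\in J$. Then

$$\|g_l\|\le8,\qquad a_i(g_l)=a_i(h_l)\ \ \forall i,\qquad\langle z_l,g_l\rangle=1,\qquad\langle z_j,g_l\rangle=0\ \ (j\ne l).$$

*Step 3: the seminorms.* For $j\in J$ define

$$\rho_j(h)=\Big(\sum_{l\in J\setminus\{j\}}b_{jl}^2\langle z_l,h\rangle^2\Big)^{1/2},$$

$$p_j=\max\{a_j,a_{\sigma(j)}\}+\rho_j,\qquad P_j=\max\{p_j,\ a_j+a_{\sigma(j)}\}.$$

These are seminorms, and

$$P_j-p_j=\big(\min\{a_j,a_{\sigma(j)}\}-\rho_j\big)^+.$$

If $j\ne l$, then $\rho_j(g_l)=b_{jl}$, so that $P_j(g_l)=p_j(g_l)$. On the other hand $\rho_l(g_l)=0$, so that $P_l(g_l)-p_l(g_l)\ge r/4$.

By (9) and (10), $\sum_{j\in J}\rho_j(h)^2\le\|h\|^2/m$. The Cauchy–Schwarz inequality gives $\sum_{j\in J}\rho_j(h)\le\sqrt2\,\|h\|$. Hence

$$\sum_{j\in J}P_j\le\sum_{j\in J}\big(a_j+a_{\sigma(j)}+\rho_j\big)\le4\|\cdot\|.$$

Lemma 4.1 with $\gamma=r/4$, $\Lambda=4$ and $R=8$ gives $\delta_X(m)\ge r/256$. It remains to let $r\to\pi(m)/(5m)$. □

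**Corollary 4.3** *Let $\dim X=\infty$, and let $q_0\in[2,\infty]$ be the infimum of the cotypes of $X^*$, with $q_0=\infty$ if there are none. Then*

$$\lim_{m\to\infty}\frac{\log\delta_X(m)}{\log m}=\lim_{m\to\infty}\frac{\log\Delta_X(m)}{\log m}=-\frac1{q_0}.$$

*If $X^*$ has cotype $q_0$, both quantities are of exact order $m^{-1/q_0}$. If $q_0=\infty$, both are bounded away from zero.*

*Proof* By the theorem of Maurey and Pisier (1976), $X^*$ contains $(1+\eta)$-isomorphic copies of $\ell_{q_0}^m$ for all $m$ and all $\eta>0$. Their unit vector bases, suitably scaled, give $\pi(m)\ge m^{1-1/q_0}$. We also have $\pi(m)\le C_qm^{1-1/q}$ for each cotype $q$ of $X^*$. Apply Theorem 4.2. □

Thus the order is $m^{-1/2}$ for $c_0$, $C[0,1]$ and $L_p[0,1]$ with $2\le p\le\infty$. It is $m^{-(1-1/p)}$ for $L_p[0,1]$ with $1<p\le2$. For $\ell_1$ and $L_1[0,1]$ the error does not tend to zero at all.

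## 5 The case of finite dimensional spaces

In finite dimensions $\Delta_X(m)$ is of order $1/m$ by Theorem 3.3. Here it does pay to adapt the weights to the point.

**Theorem 5.1** *If $2\le\dim X=n<\infty$, then*

$$\frac1{144}\,m^{-n/(n-1)}\le\delta_X(m)\le256\,\pi(\infty)\,m^{-n/(n-1)}\le256\,n\,m^{-n/(n-1)}.$$

*Proof* We start with the upper estimate. For $m=1$ it follows from Theorem 3.3, so let $m\ge2$. Fix a Lipschitz sum, a point $x$ and an $\varepsilon>0$. As before we may assume $S>0$.

Half of the total weight goes to $w_i^0=mD_i/(2S)$. For $e\in W_1$ set

$$G_e(h)=\sum_{i:\,e_i>w_i^0}\big(s_i(e_i,h)-s_i(w_i^0,h)\big).$$

The $i$th term is the difference of the support functions $s_A,s_{A'}$ of two subsets of $\operatorname{dom}f_i^*$. Its increment from $h'$ to $h$ is at most $s_A(h-h')+s_{A'}(h'-h)\le D_i\|h-h'\|$. For the indices involved we have $D_i=2Sw_i^0/m\le2Se_i/m$. So every $G_e$ is Lipschitz with constant $2S/m$.

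Let $\theta=16(m/2)^{-1/(n-1)}$, and let $h_1,\dots,h_N$ be a maximal set of unit vectors with mutual distances greater than $\theta$. We claim that $N\le m/2$. If $\theta\ge2$, then $N=1$. Otherwise the balls $h_j+(\theta/2)B$ are disjoint and lie between the spheres of radii $1\pm\theta/2$. Comparison of volumes gives $N(\theta/2)^n\le n\theta\,2^{n-1}$, whence

$$N\le2n(4/\theta)^{n-1}\le(16/\theta)^{n-1}=m/2.$$

The function $e\mapsto G_e(h_j)$ is continuous. Let $e^j$ maximize it on $W_1$, and set

$$w=w^0+e^1+\dots+e^N\in W_m.$$

Given a unit vector $h$, take a maximizer $e$ in (3) and an index $j$ with $\|h-h_j\|\le\theta$. Then

$$G_e(h)\le G_e(h_j)+\frac{2S\theta}m\le G_{e^j}(h_j)+\frac{2S\theta}m\le G_{e^j}(h)+\frac{4S\theta}m.$$

As $s_i(\cdot,h)$ is non-decreasing and $w_i\ge\max\{w_i^0,e_i^j\}$, it follows that

$$f'_\varepsilon(x;h)\le\sum_is_i(w_i^0,h)+G_e(h)\le\sum_is_i(w_i,h)+\frac{4S\theta}m.$$

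By (7), $4S\theta/m\le256\,L\,\pi(\infty)\,m^{-n/(n-1)}$. This proves the upper estimate.

For the lower estimate set $\theta=\frac1{18}(2m)^{-1/(n-1)}$. Let $g_1,\dots,g_N$ be a maximal set of unit vectors with $\|g_j\pm g_l\|>2\theta$ for $j\ne l$. Then $B$ is covered by the $N$ sets $[-g_j,g_j]+2\theta B$. Each of them is covered by at most $2/\theta$ balls of radius $3\theta$. Hence

$$1\le\frac{2N}\theta(3\theta)^n=6N(3\theta)^{n-1}\le N(18\theta)^{n-1}=\frac N{2m}.$$

Keep $2m$ of the vectors. For $j\ne l$ we have $\operatorname{dist}(g_l,\mathbb Rg_j)\ge\theta$. Indeed, $\|g_l-tg_j\|<\theta$ would imply $\big||t|-1\big|<\theta$, and then $g_l$ would be within $2\theta$ of $g_j$ or $-g_j$.

So Lemma 4.1 applies to

$$p_j=\operatorname{dist}(\cdot,\mathbb Rg_j),\qquad P_j=\max\{p_j,\ \theta\|\cdot\|\} \tag{11}$$

with $\gamma=\theta$, $\Lambda=2m$ and $R=1$. It gives $\delta_X(m)\ge\theta/(4m)\ge\frac1{144}m^{-n/(n-1)}$. □

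**Remark 5.2** The seminorms (11) can be built in any space of dimension at least two from any $k$ pairwise non-collinear unit vectors, with a small enough $\theta>0$. By Lemma 4.1, inclusion (2) with $\delta=0$ then requires $w_i\ge1$ for all $i$. In this sense the tolerances in (1) are optimal.

The line is an exception. There $\delta_X(m)=0$ for $m\ge2$, since we can add the maximizers in (3) for the two unit vectors.

**Remark 5.3** Theorem 5.1 gives the exact order in $m$ for a fixed space. Unlike Theorem 4.2, it does not determine $\delta_X(m)$ up to absolute constants. The factor $n$ in its upper estimate cannot, however, be replaced by $o(n)$. For $X=\ell_1^n$ and $n=2m$, apply Lemma 4.1 with $p_j=0$ and with $P_j(h)$ the modulus of the $j$th coordinate of $h$. This gives $\delta_X(m)\ge1/2$, while $nm^{-n/(n-1)}\le2$.

## 6 Sums of pointwise suprema

Let $\varphi=\sup_{t\in T}\varphi_t$, where $T$ is an arbitrary set and the $\varphi_t$ are proper, convex and lower semicontinuous. Assume that $\varphi$ is finite and Lipschitz on $X$. For $\eta>0$ consider, as in Ioffe (2012), the sets

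$$T_\eta(x)=\{t:\ \varphi_t(x)>\varphi(x)-\eta\},\qquad A_\eta\varphi(x)=\mathrm{cl}^*\operatorname{conv}\bigcup_{t\in T_\eta(x)}\partial_\eta\varphi_t(x).$$

The second set depends on the family $(\varphi_t)$ and not only on $\varphi$. It is nonempty, and it lies in $\partial_{2\eta}\varphi(x)$ by the definitions.

We shall show that these sets can replace the approximate subdifferentials of the terms in Theorem 3.3. For that we need a quantitative form of the argument in Ioffe (2012, Lemma 4.1 and Sect. 5).

**Lemma 6.1** *Fix $x,h\in X$ and $\eta>0$. Let $a$ be the value at $h$ of the support function of $A_\eta\varphi(x)$, and let $d=\sup\{\langle u-v,h\rangle:\ u,v\in\operatorname{dom}\varphi^*\}$. Then*

$$\varphi'_\varepsilon(x;h)\le a+\min\{1,\varepsilon/\eta\}\,d\qquad\forall\varepsilon\ge0.$$

*Proof* As $A_\eta\varphi(x)$ is a nonempty subset of $\operatorname{dom}\varphi^*$, we have $\langle u,h\rangle\le a+d$ for all $u\in\operatorname{dom}\varphi^*$. This settles the cases $\varepsilon\ge\eta$ and $d=0$.

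Otherwise set $\lambda=\eta/d$. Let $\psi$ be a continuous affine minorant of some $\varphi_t$. Its slope $u$ belongs to $\operatorname{dom}\varphi^*$. If $\psi(x)>\varphi(x)-\eta$, then $t\in T_\eta(x)$ and $u\in\partial_\eta\varphi_t(x)$, so that $\psi(x+\lambda h)\le\varphi(x)+\lambda a$. If $\psi(x)\le\varphi(x)-\eta$, then again

$$\psi(x+\lambda h)\le\varphi(x)-\eta+\lambda(a+d)=\varphi(x)+\lambda a.$$

The supremum of all such $\psi$ is $\varphi$. Hence $\varphi(x+\lambda h)\le\varphi(x)+\lambda a$, and $\varphi'_\varepsilon(x;h)\le a+\varepsilon/\lambda$. □

We can now give the estimate in its general form.

**Theorem 6.2** *Let $f=f_1+\dots+f_k$ be a Lipschitz sum in which each $f_i$ is given as the supremum of an arbitrary family of proper convex lower semicontinuous functions. For every $m$ there are positive weights with $\sum w_i\le m$ such that, for all $x\in X$ and $\varepsilon>0$,*

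$$\partial_\varepsilon f(x)\subset\sum_{i=1}^kA_{w_i\varepsilon}f_i(x)+\frac{8\pi(m)}mLB^*,\qquad\sum_{i=1}^kA_{w_i\varepsilon}f_i(x)\subset\partial_{2m\varepsilon}f(x).$$

*In no Banach space can $8\pi(m)/m$ be replaced by a number smaller than $\pi(m)/(3m)$. If $\dim X=\infty$, it cannot be replaced by a number smaller than $\pi(m)/(1280m)$, even when the weights may depend on $x$ and $\varepsilon$.*

*Proof* The second inclusion follows from $A_\eta f_i(x)\subset\partial_{2\eta}f_i(x)$.

To prove the first, let $v\in W_m$ be given by Lemma 3.1 for the seminorms $d_i/(2L)$, and set

$$w_i=\frac m{m+1}\Big(v_i+\frac1k\Big).$$

These weights are positive and $w\in W_m$. For $e\in W_1$ we have

$$\min\Big\{1,\frac{e_i}{w_i}\Big\}\le\frac{2e_i}{e_i+w_i}\le\frac{2(m+1)}m\cdot\frac{e_i}{e_i+v_i}.$$

Fix $x$, $\varepsilon$ and $h\in B$, and let $e$ be a maximizer in (3). Denote by $a_i$ the value at $h$ of the support function of $A_{w_i\varepsilon}f_i(x)$. Applying Lemma 6.1 to each term, we get

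$$f'_\varepsilon(x;h)-\sum_ia_i\le\sum_i\min\Big\{1,\frac{e_i}{w_i}\Big\}d_i(h)\le\frac{4L\pi(m+1)}m\le\frac{8L\pi(m)}m.$$

All the sets involved are convex and weak\*-compact, so the first inclusion follows.

If every family consists of a single function, then $A_\eta f_i(x)=\partial_\eta f_i(x)$. The last two statements therefore follow from Theorems 3.3 and 4.2. □

**Remark 6.3** The weights in Theorems 3.3 and 6.2 are determined by $m$ and the sets $\operatorname{dom}f_i^*$ alone. They need not be changed if the terms are translated independently of each other, or represented by other families. When the families consist of affine functions, $A_{w_i\varepsilon}f_i(x)$ is just the weak\*-closed convex hull of the slopes of the $w_i\varepsilon$-active ones.
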